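# Approximating Competitive Channel-Capacity: The Factor Two Is Optimal Unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** The competitive capacity of a finite family of discrete memoryless channels is the largest fraction of capacity that one rateless code attains on every channel in the family, with rate measured through the expected decoding time. Langberg and Sabag introduced this quantity and proposed a single-letter formula for it. We determine how well it can be approximated in polynomial time from the transition matrices. The proposed formula is a concave program. It is not exact, but the competitive capacity always lies between its value and twice its value. Our main result is that no polynomial-time algorithm guarantees a constant factor below 2 unless P = NP. This holds even if every channel has binary output, capacity one, and transition probabilities in $\{0,\frac12,1\}$. The hard families have growing input alphabets and vanishing competitive capacity. For a fixed input alphabet we give an approximation scheme.

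More generally, if decoding time is measured by its $\beta$-th moment and average error probability $\epsilon$ is tolerated, the threshold is $(1+\beta)^{1/\beta}/(1-\epsilon)$. Assuming P ≠ NP, the same reductions show that the threshold for the average-error $\epsilon$-capacity of a compound channel is $1/(1-\epsilon)$, that the outage capacity of a finite mixture of channels has no constant-factor approximation, and that the known factor 2 for preemptive min-sum set cover is optimal.

## I. Introduction

A transmitter often knows only that its channel belongs to a given family $\{W_s\}_{s\in\mathcal S}$. If the blocklength is fixed in advance, the best rate is the compound capacity $\max_p\min_s I_s(p)$ [3], where $I_s(p)$ is the mutual information of $W_s$ under the input distribution $p$. A rateless code lets the receiver stop once it has heard enough, so good channels are not held to the rate of bad ones. Langberg and Sabag [1] proposed to judge such a code by comparing it, channel by channel, with a code designed for that channel. The best worst-case ratio of the two rates is the *competitive capacity* $\mathbf{CR}$.

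Much of the value of a single-letter formula is that it can be evaluated. Shannon capacity and compound capacity are concave maximizations, solvable in time polynomial in the size of the transition matrices. The main result of [1] is a single-letter expression for $\mathbf{CR}$, which we denote by $\mathsf F$, and we will see that $\mathsf F$ is also a concave program. One might therefore expect the price of not knowing the channel to be as easy to compute as capacity itself.

We show that it is not, and we determine the exact loss. The difficulty is that an encoder can let the message decide which channels are served first. If the family splits into groups that prefer different inputs, serving the groups one at a time in random order can nearly halve every expected decoding time. Deciding whether such a split exists is NP-hard.

### A. Our results and related work

Every finite family of channels with positive capacities satisfies $\mathsf F\le\mathbf{CR}\le 2\mathsf F$. Our main result, Theorem 1, says that it is NP-hard to tell the two ends of this interval apart. So the equality $\mathbf{CR}=\mathsf F$ asserted in [1, Theorem 1] fails in general, and Section IV gives a two-channel counterexample. Yet, unless P = NP, no efficiently computable expression has a better constant-factor guarantee than $\mathsf F$. The hardness concerns relative error and needs a growing input alphabet (Proposition 2).

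Theorem 2 gives the threshold for every positive moment of the decoding time and every error probability below one. Corollary 3 draws the consequences for compound $\epsilon$-capacity, outage capacity and preemptive min-sum set cover.

#### 1) Related work

Rateless transmission to several receivers, each with a deterministic deadline, is the static broadcasting model of Shulman and Feder [4]. In that model the formula of [1] is exact. A competitive analysis of time-varying channels appears in [2]. Giving different messages different input distributions is known to help compound channels at positive average error [5]. Stopping early with probability $\epsilon$ is a standard device for variable-length codes [6].

Hardness of capacity is known for network coding [9] and multiple-access channels [10], and uncomputability is known for channels with memory [11]. Closest in spirit is the tight threshold $1-1/e$ of Barman and Fawzi [12] for the success probability of a one-shot code. Our results concern asymptotic rates over point-to-point memoryless channels.

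The closest work in technique is on scheduling. Feige, Lovász and Tetali [13] proved that min-sum set cover has threshold 4, and that factors below 2 are hard on regular uniform instances. Those bounds concern integral schedules. A receiver can combine fractions of a message, so our schedules are preemptive, and preemption can save a factor of 4 [15]. Im, Sviridenko and van der Zwaan [14] gave a 2-approximation for the preemptive problem. We know of no earlier matching hardness result for unit covering requirements. In the factor-2 hardness results of [16], [17], a job waits for the last of several resources, whereas here the contributions add up.

We borrow several tools. The upper bound uses a change of measure as in [7], together with the random time-stretching of the scheduling literature [18], [14], [15]. The reduction hashes labels as in set cover reductions [19], [20], and pads questions with random ones in the spirit of [23], [24]. The main new step is the analysis of the reduction against all fractional schedules, in Sections VII-C and VII-D.

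## II. Model: Competitive metrics and their approximation

Let $\{W_s\}_{s\in\mathcal S}$ be memoryless channels from $\mathcal X$ to $\mathcal Y$, with all three sets finite. The state $s$ is fixed and unknown to both ends, and there is no feedback. We assume that $C_s=\max_p I_s(p)>0$ for all $s$. Logarithms are binary.

### A. Code

The message $M$ is uniform on $[2^k]$. A rateless code consists of an encoder $[2^k]\to\mathcal X^\infty$, a stopping time $\tau$ of the output sequence, and an estimate $\hat M$ that is a function of $Y^\tau$. Never stopping counts as an error. We write $\Pr_s$ and $\mathbb E_s$ for probability and expectation under $W_s$.

**Definition 1.** A ratio $\alpha>0$ is achievable if some sequence of codes with $k\to\infty$ satisfies, for every $s$,
$$\Pr\nolimits_s(\hat M\ne M)\to0,\qquad \limsup \mathbb E_s[\tau]/k\le 1/(\alpha C_s).$$
The competitive capacity $\mathbf{CR}$ is the supremum of the achievable ratios.

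The benchmark in [1] is the least expected time of a code that knows $s$ and has the same error probability. As in the analysis there, we use its asymptotic value $k/C_s$. The channels in our examples and reductions have capacity one and can carry one noiseless bit per use. For them the benchmark is $(1-o(1))k$ however fast the error vanishes, so the two definitions agree.

**Definition 2.** Let $\epsilon\in[0,1)$. For $\beta\in(0,\infty)$, define $\mathbf{CR}_{\beta,\epsilon}$ as in Definition 1, with the conditions
$$\limsup\Pr\nolimits_s(\hat M\ne M)\le\epsilon,\qquad \limsup\mathbb E_s\big[(C_s\tau/k)^\beta\big]\le(1-\epsilon)\,\alpha^{-\beta}.$$
For $\beta=\infty$, use the deadline condition
$$\limsup\Pr\nolimits_s\big(\hat M\ne M\ \text{ or }\ \tau>k/(\alpha C_s)\big)\le\epsilon .$$

The factor $1-\epsilon$ reflects that a code which knows $s$ can also give up at once with probability $\epsilon$. Note that $\mathbf{CR}=\mathbf{CR}_{1,0}$.

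### B. Approximation

An algorithm receives the list of matrices $W_s$, with rational entries. It approximates a quantity $Q$ *within a factor $c$* if it outputs $\hat Q$ with $\hat Q\le Q\le c\hat Q$. The parameters $\beta$, $\epsilon$ and $c$ are constants.

## III. Main results

### A. Simple lower bound

A *schedule* is a measurable map $\pi:[0,\infty)\to\mathcal P(\mathcal X)$. It prescribes the input distribution $\pi(t)$ at channel use $kt$. Its accumulated information and completion time on channel $s$ are
$$A_s^\pi(t)=\int_0^t I_s(\pi(t'))\,dt',\qquad T_s^\pi=\inf\{t:A_s^\pi(t)\ge1\}.$$
We use two operations on schedules.

- *Slowing by $\lambda$* replaces $\pi(t)$ by $\pi(t/\lambda)$. The accumulated information becomes $\lambda A_s^\pi(t/\lambda)$.
- *Averaging* replaces $\pi$ on an interval by its mean there. By concavity of $I_s$, the information gained on that interval does not decrease.

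Number the channels so that $C_1\ge\dots\ge C_n$, and put $t_0=0$ and $t_i=1/C_i$. Define
$$\mathsf F=\sup_\pi\min_s A_s^\pi(1/C_s)=\max_{p_1,\dots,p_n}\ \min_{i}\ \sum_{j\le i}(t_j-t_{j-1})\,I_i(p_j).\tag{1}$$
The second equality follows by averaging. Slowing an optimal schedule by $1/\mathsf F$ gives $T_s^\pi\le1/(\mathsf FC_s)$ for all $s$, which leads to $\mathbf{CR}\ge\mathsf F$. If all capacities equal one, $\mathsf F$ is the compound capacity.

**Proposition 1.** $\mathsf F$ equals the expression in [1, Theorem 1]. For every $\rho>0$ it can be approximated within $1+\rho$ in polynomial time.

The proof is in Appendix A.

### B. The threshold for the competitive capacity

**Theorem 1 (Threshold two).**

(a) Every family satisfies $\mathsf F\le\mathbf{CR}\le2\mathsf F$.

(b) For every $\rho\in(0,\frac12)$, it is NP-hard to distinguish families with $\mathbf{CR}\ge(2-\rho)\mathsf F$ from families with $\mathbf{CR}\le(1+\rho)\mathsf F$. This holds even if $|\mathcal Y|=2$, all capacities equal one, and all transition probabilities lie in $\{0,\frac12,1\}$.

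Hence $\mathbf{CR}$ can be approximated in polynomial time within every factor above 2 and, unless P = NP, within no constant factor below 2.

The input alphabet in (b) must grow, by the following result, proved in Appendix B.

**Proposition 2.** For fixed $|\mathcal X|$ and $\rho>0$, $\mathbf{CR}$ can be approximated within $1+\rho$ in polynomial time.

### C. Moments, errors, and classical capacities

**Theorem 2 (General threshold).** Fix $\beta\in(0,\infty]$ and $\epsilon\in[0,1)$, and let
$$\kappa=\frac{(1+\beta)^{1/\beta}}{1-\epsilon},$$
where the numerator is 1 for $\beta=\infty$.

(a) Every family satisfies $\mathsf F\le\mathbf{CR}_{\beta,\epsilon}\le\kappa\mathsf F$.

(b) For $0<\rho<(\kappa-1)/2$, it is NP-hard to distinguish $\mathbf{CR}_{\beta,\epsilon}\ge(\kappa-\rho)\mathsf F$ from $\mathbf{CR}_{\beta,\epsilon}\le(1+\rho)\mathsf F$, even if $|\mathcal Y|=2$ and all capacities equal one.

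We have $\kappa=1$ only for deadlines with vanishing error. Among all these criteria, that is the only one for which $\mathsf F$ is exact and, unless P = NP, the only one with an approximation scheme for general families.

The next result concerns three problems that predate the competitive framework.

- The *$\epsilon$-capacity of a compound channel* is the supremum of the rates of block codes whose average error is asymptotically at most $\epsilon$ on every channel.
- Given a distribution $\nu$ on $\mathcal S$, the *outage capacity* is $\sup_p\sup\{R:\nu\{s:I_s(p)<R\}\le\epsilon\}$. It equals the $\epsilon$-capacity of the mixed channel [8].
- In *preemptive min-sum set cover* [14], one is given a list of subsets of a ground set and shares time fractionally among the elements. A subset is covered once its elements have together received one unit of time. The goal is to minimize the sum of the cover times.

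**Corollary 3.** Fix a rational $\epsilon\in(0,1)$ and assume P ≠ NP. In polynomial time:

(i) the $\epsilon$-capacity of a finite compound channel can be approximated within every factor above $1/(1-\epsilon)$ and within no constant factor below it;

(ii) the outage capacity of a finite mixture cannot be approximated within any constant factor;

(iii) preemptive min-sum set cover cannot be approximated within any constant factor below 2.

The hardness in (i) and (ii) holds with binary outputs.

## IV. Examples

**• Selection channels.** Let $\mathcal A$ be a finite set of *languages*, and let $\mathcal X=\mathcal A\times\{0,1\}$ and $\mathcal Y=\{0,1\}$. A vector $r_s\in[0,1]^{\mathcal A}$ defines a *selection channel*: on input $(a,b)$, the bit $b$ passes through a binary symmetric channel of capacity $r_s(a)$. Since $H(Y)\le1$,
$$I_s(p)\le\sum_a p(a)\,r_s(a),\tag{2}$$
where $p(a)$ is the marginal of the language. Equality holds if $p$ is *balanced*, meaning that $b$ is uniform and independent of $a$. In particular $C_s=\max_a r_s(a)$.

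If $r_s\in\{0,1\}^{\mathcal A}$, the listener hears the bit in the languages it knows and a fair coin in the others. This is a multilingual version of the bilingual speaker of [4], [1].

**• One language per listener.** Take $n$ languages, and let listener $s$ know only language $s$. By (2), $\mathsf F=1/n$.

Now let the speaker say the whole message in each language in turn, starting at a language determined by the message. A preamble of length $o(k)$ reveals the channel and the starting point. Each listener is served after $(n+1)k/2$ uses on average, so $\mathbf{CR}\ge2/(n+1)$ (Lemma 2). For $n=2$,
$$\mathsf F=\tfrac12<\tfrac23\le\mathbf{CR}.$$

This contradicts the converse part of [1, Theorem 1]. That converse rests on [1, Lemma 2], which asserts that $H(M\mid Y^t)=o(k)$ at a time $t=(1+o(1))\mathbb E_s[\tau]$. In our example, at time $3k/2$ the listener has heard only half of the message with probability $\frac12$, so the equivocation is about $k/4$. The proof of that lemma writes the error probability as $\sum_t\Pr(\tau=t)\Pr(\hat M_t\ne M)$, which omits the conditioning on $\tau=t$. The achievability part of [1, Theorem 1] is unaffected.

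## V. Proof of Theorems 1 and 2: Achievability

**Lemma 1.** Let $\pi_1,\dots,\pi_J$ be schedules with finitely many constant pieces, and let $q$ be a distribution on $[J]$. Let $t_{s,i}$ be finite numbers that depend on $s$ only through $W_s$, each either $0$ or at least $T_s^{\pi_i}$. For every $\gamma>0$ there are codes, one for each $k$, and labels $\omega=\omega(M)\in[J]$ whose law tends to $q$, such that:

- $\tau=O(k)$ always;
- for every $s$, with probability tending to one, $\tau\le k(t_{s,\omega}+\gamma)$, and $\hat M=M$ unless $t_{s,\omega}=0$.

*Proof.* Split the messages into classes of sizes $q_i2^k\pm1$, and let $\omega$ be the class of $M$.

The codeword starts with a preamble of length $O(\sqrt k)$. First, every input letter is sent $\lceil\sqrt k\rceil$ times. Then, for each channel in the family, every bit of $\omega$ is repeated $\lceil\sqrt k\rceil$ times, using two inputs whose rows in that channel differ. By the law of large numbers, the decoder recovers $W_s$ and $\omega$ with probability tending to one.

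Choose $\gamma'>0$ with $\gamma'\max t_{s,i}<\gamma$. Draw all remaining letters independently, the $j$-th letter of a message of class $i$ from $\pi_i\big(j/((1+\gamma')k)\big)$. Using its estimates, the decoder reads $\lceil(1+\gamma')kt_{s,\omega}\rceil$ further letters and decodes by maximum likelihood within the class. The bounds on $\tau$ follow.

If $t_{s,i}>0$, the information density of these letters has mean at least $(1+\gamma')k-O(1)$ and variance $O(k)$. It therefore exceeds $(1+\gamma'/2)k$ with probability $1-o(1)$. Shannon's random coding bound gives error probability at most $o(1)+2^{-\gamma'k/2}$. Summing over the finitely many pairs $(s,i)$ shows that one codebook works for all of them. ∎

To prove $\mathbf{CR}_{\beta,\epsilon}\ge\mathsf F$, take two copies of an optimal schedule from (1), slowed by $1/\mathsf F$. Apply Lemma 1 with $q=(1-\epsilon,\epsilon)$, $t_{s,1}=1/(\mathsf FC_s)$ and $t_{s,2}=0$, and let $\gamma\to0$. Events of vanishing probability do not affect the moments, because $\tau=O(k)$.

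A family that splits into groups does better.

**Lemma 2.** Suppose all capacities equal one, and there are distributions $p_1,\dots,p_g$ with $\max_iI_s(p_i)\ge1/\Delta$ for every $s$. Then
$$\mathbf{CR}\ge\frac{2}{(g+1)\Delta},\qquad \mathbf{CR}_{\beta,\epsilon}\ge\frac{\kappa-o(1)}{g\Delta},$$
where $o(1)$ depends only on $g,\beta,\epsilon$ and vanishes as $g\to\infty$.

*Proof.* Assign $s$ to the least $i$ with $I_s(p_i)\ge1/\Delta$. Use $p_1,\dots,p_g$ for time $\Delta$ each, in a uniformly random cyclic shift. The position $j$ of the distribution assigned to $s$ is uniform on $[g]$.

Let $g'=\lceil(1-\epsilon)g\rceil$. In Lemma 1, take the time $j\Delta$ if $j\le g'$ and $0$ otherwise. The error is asymptotically at most $\epsilon$. For finite $\beta$ this gives
$$\mathbf{CR}_{\beta,\epsilon}\ge\frac1\Delta\Big(\frac1{(1-\epsilon)g}\sum_{j\le g'}j^\beta\Big)^{-1/\beta},$$
and for $\beta=\infty$ it gives $\mathbf{CR}_{\infty,\epsilon}\ge1/(g'\Delta)$. Evaluating the sum proves both claims. ∎

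## VI. Proof of Theorems 1 and 2: Converse

Let $\psi_\beta(z)=(1-z^\beta)_+$ for finite $\beta$, and let $\psi_\infty(z)=\mathbf 1\{z\le1\}$. All our upper bounds on $\mathbf{CR}_{\beta,\epsilon}$ come from the next lemma, which extracts a random schedule from a code.

**Lemma 3.** Let $0<\alpha<\mathbf{CR}_{\beta,\epsilon}$ and $\gamma>0$. There is a random schedule $\Pi$, taking finitely many values, such that for all $s$ and all $c>0$,
$$\mathbb E\,\psi_\beta\big(C_sT_s^\Pi/c\big)\ge(1-\epsilon)\,\psi_\beta\big(1/(\alpha c)\big)-\gamma.\tag{3}$$
For $(\beta,\epsilon)=(1,0)$ this implies
$$\mathbb E\min\{C_sT_s^\Pi,c\}\le1/\alpha+\gamma c.\tag{4}$$

*Proof.* Take codes achieving some $\alpha_1>\alpha$, and choose $\gamma_0>0$ with $\alpha<(1-\gamma_0)\alpha_1$. Cut every codeword into blocks of length $d=\lceil\sqrt k\rceil$. Let $P_{m,j}$ be the type of the $j$-th block of message $m$, and let $\pi_m$ equal $P_{m,j}$ on $[(j-1)d/k,\,jd/k)$. We first show that for every $s$ and every constant $H$,
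$$\Pr\nolimits_s\big(\hat M=M,\ \tau\le Hk,\ A_s^{\pi_M}(\tau/k)<1-\gamma_0\big)\to0.\tag{5}$$

For $j\le J=\lceil Hk/d\rceil$, define
$$L_j=\sum_{i\le jd}\log\frac{W_s(Y_i|X_i)}{(P_{M,\lceil i/d\rceil}W_s)(Y_i)}.$$
Given $M$, the terms are independent and $L_j$ has mean $kA_s^{\pi_M}(jd/k)$. Each ratio lies almost surely between the least positive entry of $W_s$ and $d$. Hence $L_J$ has conditional variance $O(k\log^2k)$. By Kolmogorov's inequality, outside an event of vanishing probability,
$$L_j\le kA_s^{\pi_M}(jd/k)+\gamma_0k/4\quad\text{for all }j\le J.\tag{6}$$

Let $Q$ be the law under which output blocks are independent, each drawn from the uniform mixture of $(PW_s)^{\otimes d}$ over all types $P$ of length $d$. There are at most $(d+1)^{|\mathcal X|}$ such types. Put $j^*=\lceil\tau/d\rceil$. If (6) and the event in (5) both hold, then for large $k$,
$$\log\frac{W_s(Y^{j^*d}|X^{j^*d})}{Q(Y^{j^*d})}\le(1-\gamma_0)k+dC_s+\frac{\gamma_0k}{4}+J|\mathcal X|\log(d+1)\le\Big(1-\frac{\gamma_0}2\Big)k.$$
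The events $\{\hat M=m,\ j^*=j\}$ are disjoint, and each is determined by $Y^{jd}$. So (6) and the event in (5) hold together with probability at most
$$2^{-k}\sum_m\sum_{j\le J}2^{(1-\gamma_0/2)k}\,Q(\hat M=m,\ j^*=j)\le2^{-\gamma_0k/2}.$$
This proves (5).

Let $\Pi$ be $\pi_M$ slowed by $1/(1-\gamma_0)$. Its law does not depend on $s$. Whenever $A_s^{\pi_M}(\tau/k)\ge1-\gamma_0$, the event
$$G_s=\{T_s^\Pi\le\tau/((1-\gamma_0)k)\}$$
occurs.

Suppose $\beta<\infty$. By Markov's inequality, for large $H$ and $k$ we have $\Pr_s(\tau>Hk)\le\gamma/2$. By (5) and Definition 2, for large $k$,
$$\Pr\nolimits_s(G_s)\ge1-\epsilon-\gamma,\qquad\mathbb E_s\big[\mathbf 1_{G_s}(C_sT_s^\Pi)^\beta\big]\le(1-\epsilon)\alpha^{-\beta}.$$
The left side of (3) is nonnegative, and it is at least $\mathbb E_s\big[\mathbf 1_{G_s}\big(1-(C_sT_s^\Pi/c)^\beta\big)\big]$. This gives (3).

If $\beta=\infty$, then (5) and the deadline condition give $\Pr(C_sT_s^\Pi\le1/\alpha)\ge1-\epsilon-\gamma$ for large $k$, which again gives (3). Finally, (4) follows from $\psi_1(z)=1-\min\{z,1\}$. ∎

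The proof treats each $s$ separately. It therefore also applies when the decoder knows the state, as in static broadcasting.

*Proof of the upper bounds in Theorems 1(a) and 2(a).* Take $\Pi$ from Lemma 3. Let $\Theta>0$ be an independent random speed, and define the deterministic schedule $\bar\pi(t)=\mathbb E[\Pi(\Theta t)]$. By concavity,
$$A_s^{\bar\pi}(1/C_s)\ge\mathbb E\Big[\frac{A_s^\Pi(\Theta/C_s)}\Theta\Big]\ge\mathbb E\Big[\frac{\mathbf 1\{C_sT_s^\Pi\le\Theta\}}\Theta\Big].\tag{7}$$
For finite $\beta$, let $c=(1+\beta)^{1/\beta}/\alpha$, and give $\Theta$ the density $(\beta+1)\theta^\beta/c^{\beta+1}$ on $(0,c]$. Integrating over $\Theta$ and using (3), the right side of (7) is
$$\frac{\beta+1}{\beta c}\,\mathbb E\,\psi_\beta(C_sT_s^\Pi/c)\ge\frac{\beta+1}{\beta c}\Big((1-\epsilon)\frac\beta{\beta+1}-\gamma\Big).$$
This holds for all $s$. Letting $\gamma\to0$ gives $\mathsf F\ge(1-\epsilon)/c=\alpha/\kappa$. For $\beta=\infty$, the choice $\Theta=c=1/\alpha$ gives the same conclusion. ∎

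## VII. Proof of Theorems 1 and 2: Hardness

All our hardness results follow from one statement about schedules.

**Theorem 4 (Hidden groups).** Fix integers $g\ge2$ and $N\ge10$, and let $\delta=1/N$. There are two polynomial-time reductions from 3SAT, (a) and (b). Each outputs a family of selection channels of capacity one, with rational transition probabilities, and a number $B$ with $|B\mathsf F-1|\le\delta$. In reduction (a), all $r_s$ are $\{0,1\}$-valued.

If the formula is satisfiable, there are balanced distributions $p_1,\dots,p_g$ with $\max_iI_s(p_i)\ge(1-\delta)g/B$ for every $s$.

If it is unsatisfiable, then every schedule $\pi$ satisfies, in the respective reduction:

(a) $\ \frac1{|\mathcal S|}\sum_s\min\{T_s^\pi,NB\}\ge(1-7\delta)B$;

(b) $\ T_s^\pi\le(1-3\delta)B$ for at most a $3\delta$ fraction of the states.

In the construction, a state listens to $K$ vertices of a label cover instance. A random hash of their labels decides which languages it understands. Consistent labels send all $K$ contributions to the same group. Without consistent labels, the contributions behave like independent samples whose mean the encoder cannot steer.

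The encoder can still gamble by concentrating on a few vertices. In (a), an argument in the style of Wald's identity shows that gambling does not lower the mean completion time. In (b), weights on many scales make every gamble fail for almost all states.

### A. Label cover with mixing

A label cover instance is a biregular bipartite multigraph $(U,V,\mathcal E)$ with label sets $\Sigma_U,\Sigma_V$ and a map $\phi_e:\Sigma_V\to\Sigma_U$ for each edge. A labeling $\sigma$ satisfies $e=(u,v)$ if $\phi_e(\sigma_v)=\sigma_u$. The *value* of the instance is the largest fraction of edges satisfied by a labeling.

We use the following standard consequence of the PCP theorem [21] and parallel repetition [22], in the regular form of [20]. For every $\eta>0$ there is a polynomial-time reduction from 3SAT to label cover, with label sets depending only on $\eta$. It maps satisfiable formulas to instances of value 1 and unsatisfiable ones to instances of value at most $\eta$.

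**Lemma 4.** One may require in addition that, for a uniformly random edge $(u,v)$:

1. $\operatorname{Var}\big(\mathbb E[f(v)\mid u]\big)\le\eta\operatorname{Var}f(v)$ for every $f:V\to\mathbb R$;
2. given any $u$, each value of $v$ has probability at most $\eta$.

*Proof.* Start from an instance $(U,V_0,\mathcal E_0)$, where we may assume $|V_0|\ge2$. Let $D=\lceil1/\eta\rceil$ and $V=V_0^D$, labeled by $D$-tuples of labels. For every $e=(u,v_0)\in\mathcal E_0$, every $l\in[D]$ and every tuple with $v_0$ in position $l$, create an edge from $u$ to that tuple. Its map applies $\phi_e$ to the $l$-th label.

The new graph is biregular, and value 1 is preserved. Fixing $l$ and the other coordinates turns any new labeling into an old one, so the value does not increase. Property 2 holds because $|V_0|^{1-D}\le1/D$.

For property 1, let $f$ have mean zero, and let $f_l$ be its conditional expectation given coordinate $l$. The $f_l$ are projections of $f$ onto orthogonal subspaces, so $\sum_l\mathbb Ef_l^2\le\mathbb Ef^2$. Also $\mathbb E[f\mid u]=\frac1D\sum_l\mathbb E[f_l(v_0)\mid u]$. By Jensen's inequality, its second moment is at most $\frac1D\sum_l\mathbb Ef_l^2\le\eta\,\mathbb Ef^2$. ∎

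### B. The channel family

The two reductions differ only in a list of weights $w_1,\dots,w_K$.

- In (a), $K=N^4$ and every weight is 1.
- In (b), the indices are divided into levels $\ell=0,\dots,N^2-1$. Level $\ell$ has $K_\ell=N^{6\ell}$ indices, each of weight $1/K_\ell$.

Put
$$w=\sum_jw_j,\qquad\Lambda=KgN^3,\qquad\eta=\frac{\delta^8}{2K^2\Lambda^2}.$$
Take an instance from Lemma 4 with this $\eta$, and let
$$\mathcal A=V\times\Sigma_V\times[g],\qquad B=g|V|/w.$$

Choose $u\in U$ and a function $h:\Sigma_U\to[g]$ uniformly and independently. Then choose independent uniform edges $e_j=(u,v_j)$ at $u$, for $j\in[K]$. All probabilities below refer to this experiment. By regularity, the tuple $s=(u,h,e_1,\dots,e_K)$ is uniform over its possible values, and each $v_j$ is uniform on $V$.

Let $\mathcal S$ be the set of tuples in which $v_1,\dots,v_K$ are distinct. It has polynomial size, and
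$$\Pr(s\notin\mathcal S)\le K^2\eta\le\delta^2.\tag{8}$$
Fix numbers $w_j'\in[(1-\delta)w_j,w_j]$ that are capacities of binary symmetric channels with rational crossover probabilities, with $w_j'=1$ when $w_j=1$. For $s\in\mathcal S$, define
$$r_s(v,\sigma,i)=\begin{cases}w_j'&\text{if }v=v_j\text{ and }h(\phi_{e_j}(\sigma))=i,\\0&\text{otherwise.}\end{cases}$$
The largest weight is 1, so every capacity is one.

For $x\in\mathbb R_+^{\mathcal A}$, put
$$\xi_j(x)=\sum_\sigma x\big(v_j,\sigma,h(\phi_{e_j}(\sigma))\big),\qquad Z(x)=\sum_jw_j\xi_j(x).$$
Then $\langle r_s,x\rangle\le Z(x)$ for $s\in\mathcal S$, and
$$\mathbb E\,\xi_j(x)=\frac{\|x\|_1}{wB},\qquad\mathbb E\,Z(x)=\frac{\|x\|_1}B.\tag{9}$$
The uniform input distribution gives every channel mutual information $\sum_jw'_j/(g|V|)\ge(1-\delta)/B$. By (2), (8) and (9), no distribution gives more than $1/((1-\delta^2)B)$ on average over $\mathcal S$. Hence $|B\mathsf F-1|\le\delta$.

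**Satisfiable formulas.** Let the labeling $\sigma$ satisfy every edge. Let $p_i$ be balanced and uniform on the languages $(v,\sigma_v,i)$, $v\in V$. For a state $s$, take $i=h(\sigma_u)$. All $K$ of its vertices then contribute, and
$$I_s(p_i)=\sum_jw_j'/|V|\ge(1-\delta)g/B.$$

**Unsatisfiable formulas.** From now on the value of the instance is at most $\eta$. Write $x_{v,\sigma}=\sum_ix(v,\sigma,i)$ and $x_v=\sum_\sigma x_{v,\sigma}$. Given $(u,h)$, the variables $\xi_j(x)$ are i.i.d. Denote their conditional mean by $\mu(x)$.

**Lemma 5.** If $x_v\le\Lambda$ for all $v$, then $\operatorname{Var}\mu(x)\le2\eta\Lambda^2=\delta^8/K^2$.

*Proof.* We have $\mathbb E\mu(x)^2=\mathbb E[\xi_1(x)\xi_2(x)]$. Fix $u,e_1,e_2$ and expand the product over pairs of labels $(\sigma,\sigma')$. If $\phi_{e_1}(\sigma)\ne\phi_{e_2}(\sigma')$, the two hash values are independent and uniform. Therefore
$$\mathbb E_h[\xi_1\xi_2]\le\frac{x_{v_1}x_{v_2}}{g^2}+\sum_{\phi_{e_1}(\sigma)=\phi_{e_2}(\sigma')}x_{v_1,\sigma}\,x_{v_2,\sigma'}.$$
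By property 1 of Lemma 4, the first term has expectation at most $(\mathbb E\mu(x))^2+\eta\Lambda^2$.

For the second term, let $q_v(\sigma)=x_{v,\sigma}/x_v$, with $q_v$ arbitrary if $x_v=0$. Label each $v$ by a sample from $q_v$. Label each $u$ by choosing a random edge $e'=(u,v')$ and applying $\phi_{e'}$ to a fresh sample from $q_{v'}$. The expectation of the second term is at most $\Lambda^2$ times the expected fraction of edges that this labeling satisfies. So it is at most $\eta\Lambda^2$. ∎

Fix a schedule $\pi$. Let $x^\circ(t)\in\mathbb R_+^{\mathcal A}$ record the time spent on each language up to time $t$. Then $\|x^\circ(t)\|_1=t$, and $A_s^\pi(t)\le Z(x^\circ(t))$ by (2).

Call $v$ *heavy* if $x^\circ_v(NB)>\Lambda$. The fraction of heavy vertices is at most $NB/(\Lambda|V|)\le\delta^2/K$, so
$$\Pr(\text{some }v_j\text{ is heavy})\le\delta^2.\tag{10}$$
Let $x(t)$ be $x^\circ(t)$ with the coordinates of heavy vertices set to zero. Lemma 5 applies to $x(t)$ and to its increments on $[0,NB]$. If $s\in\mathcal S$ has no heavy vertex, then
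$$A_s^\pi(t)\le Z(x(t))\quad\text{for all }t\le NB.\tag{11}$$

### C. Reduction (a): the mean completion time

Here $w=K=N^4$. Let $T=\inf\{t:Z(x(t))\ge1\}$ and $\vartheta=\mathbb E\min\{T,NB\}/B$. We show that $\vartheta\ge1-5\delta$, and we may assume $\vartheta\le1$.

For $\ell=0,\dots,N^2$, put $t_\ell=\ell\delta B$ and
$$Z_\ell=Z(x(t_\ell)),\qquad Z_\ell'=Z_\ell-\xi_K(x(t_\ell)),\qquad\Phi_\ell=\mathbb E\min\{Z_\ell,1-\delta\}.$$
For $\ell<N^2$, let $y=x(t_{\ell+1})-x(t_\ell)$. Then
$$\begin{aligned}
\Phi_{\ell+1}-\Phi_\ell&\le\mathbb E\big[\mathbf 1\{Z_\ell<1-\delta\}\,Z(y)\big]\\
&\overset{(i)}\le K\,\mathbb E\big[\mathbf 1\{Z'_\ell<1-\delta\}\,\xi_K(y)\big]\\
&\overset{(ii)}=K\,\mathbb E\big[\mathbf 1\{Z'_\ell<1-\delta\}\,\mu(y)\big]\\
&\overset{(iii)}\le\delta\Pr(Z'_\ell<1-\delta)+\delta^4\\
&\overset{(iv)}\le\delta\Pr(T>t_\ell)+\delta^3+\delta^4 .
\end{aligned}$$
Step (i) uses the symmetry of the $K$ edges and $Z_\ell'\le Z_\ell$. Step (ii) holds because $Z'_\ell$ and $e_K$ are independent given $(u,h)$. Step (iii) uses $K\,\mathbb E\mu(y)\le\delta$, from (9), and $K\,\mathbb E|\mu(y)-\mathbb E\mu(y)|\le\delta^4$, from Lemma 5. For (iv), equation (9) gives $\mathbb E\xi_K(x(t_\ell))\le\delta^3$, so this variable exceeds $\delta$ with probability at most $\delta^2$. When it does not, $Z'_\ell<1-\delta$ implies $Z_\ell<1$.

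Sum over $\ell<N^2$. Since $\delta\sum_\ell\Pr(T>t_\ell)\le\vartheta+\delta$, we obtain $\Phi_{N^2}\le\vartheta+3\delta$. On the other hand, Markov's inequality gives $\Pr(T>NB)\le\delta$, so $\Phi_{N^2}\ge(1-\delta)^2$. Hence $\vartheta\ge1-5\delta$.

By (8), (10) and (11), outside an event of probability at most $2\delta^2$ we have $s\in\mathcal S$ and $\min\{T_s^\pi,NB\}\ge\min\{T,NB\}$. That event contributes at most $2\delta B$ to $\mathbb E\min\{T,NB\}$. Statement (a) follows.

### D. Reduction (b): almost all completion times

Here $w=N^2$. Let $x=x((1-3\delta)B)$, $\zeta_j=N^2\xi_j(x)$ and $\bar\mu=N^2\mu(x)$. Then
$$Z(x)=\frac1{N^2}\sum_{\ell=0}^{N^2-1}\ \frac1{K_\ell}\sum_{j\text{ in level }\ell}\zeta_j .$$
By (9) and Lemma 5, $\bar\mu$ has mean at most $1-3\delta$ and variance at most $\delta^4$. So $\bar\mu\le1-2\delta$ except with probability $\delta^2$.

Condition on a pair $(u,h)$ with $\bar\mu\le1-2\delta$. The $\zeta_j$ are now i.i.d. and nonnegative with mean $\bar\mu$. We have no useful bound on their variance, so we split the terms of level $\ell$ by size.

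- *Large terms*, with $\zeta_j>N^3K_\ell$. By Markov's inequality and a union bound over all indices, one of these occurs with probability at most $N^2/N^3=\delta$.
- *Medium terms*, with $K_\ell/N^3<\zeta_j\le N^3K_\ell$. These ranges are disjoint for different levels. The total contribution of such terms to $Z(x)$ therefore has mean at most $\bar\mu/N^2\le\delta^2$. It is at least $\delta$ with probability at most $\delta$.
- *Small terms*, with $\zeta_j\le K_\ell/N^3$. Their contribution has mean at most $\bar\mu$. Each truncated term has second moment at most $K_\ell/N^3$, so the contribution has variance at most $N^{-4}\cdot N^2\cdot N^{-3}=\delta^5$. It is at least $\bar\mu+\delta$ with probability at most $\delta^3$.

Outside these three events, $Z(x)<\bar\mu+2\delta\le1$. By (8), (10) and (11), the fraction of $s\in\mathcal S$ with $T_s^\pi\le(1-3\delta)B$ is at most
$$\frac{2\delta+2\delta^2+\delta^3}{1-\delta^2}\le3\delta .$$
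This completes the proof of Theorem 4. ∎

### E. Completing the proofs

*Proof of Theorems 1(b) and 2(b).* For a satisfiable formula, apply Lemma 2 with $\Delta=B/((1-\delta)g)$. In either reduction it gives $B\cdot\mathbf{CR}_{\beta,\epsilon}\ge(1-\delta)(\kappa-o(1))$ as $g\to\infty$.

Now let the formula be unsatisfiable. For Theorem 1, use reduction (a). Average (4) over $s$ with $c=NB$, and let $\gamma\to0$. This gives $B\cdot\mathbf{CR}\le1/(1-7\delta)$.

For Theorem 2, use reduction (b) with $3\delta<1-\epsilon$, and let $c=(1-3\delta)B$. Since $\psi_\beta(z)\le\mathbf 1\{z\le1\}$, averaging (3) over $s$ and letting $\gamma\to0$ gives
$$(1-\epsilon)\,\psi_\beta\big(1/(\alpha c)\big)\le3\delta\quad\text{for every }0<\alpha<\mathbf{CR}_{\beta,\epsilon}.$$
Hence
$$B\cdot\mathbf{CR}_{\beta,\epsilon}\le\frac1{1-3\delta}\Big(1-\frac{3\delta}{1-\epsilon}\Big)^{-1/\beta},$$
where the last factor is 1 for $\beta=\infty$. Since $|B\mathsf F-1|\le\delta$, taking $g$ and $N$ large proves both theorems. ∎

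*Proof of Corollary 3.*

(i) Let $C=\max_p\min_sI_s(p)$, which can be approximated as in Appendix A. By Fano's inequality, a block code of length $n$ with error $P_e$ on channel $s$ satisfies $(1-P_e)k\le nI_s(p)+1$, where $p$ is its average input distribution. So the $\epsilon$-capacity lies between $C$ and $C/(1-\epsilon)$.

When all capacities equal one, the deadlines in Definition 2 coincide, and a code with a common deadline is a block code. The two bounds just proved for $\mathbf{CR}_{\infty,\epsilon}$ therefore apply to the $\epsilon$-capacity. (Lemma 1 gives codes for every $k$, and the proof of Lemma 3 allows any sequence of message sizes.)

(ii) Use reduction (b) with $g\ge1/(1-\epsilon)$ and $3\delta<1/g$. Spread mass $\epsilon g/(g-1)$ uniformly over $\mathcal S$, and put the remaining mass on the channel $Y=b$.

If the formula is satisfiable, some $p_i$ gives rate at least $(1-\delta)g/B$ to that channel and to at least a $1/g$ fraction of $\mathcal S$. The outage probability at this rate is at most $\epsilon$.

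If it is unsatisfiable, apply statement (b) to constant schedules. At rate $1/((1-3\delta)B)$, every $p$ has outage probability at least $(1-3\delta)\epsilon g/(g-1)>\epsilon$. The two rates differ by a factor of at least $g/2$, and $g$ is arbitrarily large.

(iii) Use reduction (a), with the languages as elements and the supports of the $r_s$ as subsets. By (2), the cover times are the completion times of balanced schedules. If the formula is satisfiable, one of the $g$ cyclic orders has mean cover time at most $(g+1)B/(2(1-\delta)g)$. Otherwise every schedule has mean cover time at least $(1-7\delta)B$. The cap of one unit of time per element in [14] is immaterial, because further time on an element covers nothing new. ∎

## VIII. Conclusions

Measuring rate through the expected decoding time lets an encoder choose at random whom to serve first. This can raise the competitive capacity above the single-letter value $\mathsf F$ by any factor up to two. Deciding whether a given family gains almost this whole factor or almost nothing is NP-hard. The same holds, with the factor $(1+\beta)^{1/\beta}/(1-\epsilon)$, for other moments and error probabilities.

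Our hard families have competitive capacity inversely polynomial in their size. We leave open the complexity of approximation to a constant additive error over large input alphabets, and the corresponding thresholds for the time-varying channels of [2].

## Appendix

### A. Proof of Proposition 1

For distributions $p_1,\dots,p_n$ and an order $s_1,\dots,s_n$ of $\mathcal S$, the authors of [1] define
$$\Delta_i=\frac{\big(1-\sum_{j<i}\Delta_jI_{s_i}(p_j)\big)_+}{I_{s_i}(p_i)}$$
and maximize $\min_i\big(C_{s_i}\sum_{j\le i}\Delta_j\big)^{-1}$.

By rescaling time, $\mathsf F$ is the largest $\alpha$ for which some schedule has $T_s^\pi\le1/(\alpha C_s)$ for all $s$. Using $p_i$ for time $\Delta_i$ gives such a schedule, so their maximum is at most $\mathsf F$.

Conversely, consider all choices of an order, distributions $p_i$, and times $0=t_0\le\dots\le t_n$ such that
$$t_i\le\frac1{\mathsf FC_{s_i}},\qquad\sum_{j\le i}(t_j-t_{j-1})I_{s_i}(p_j)\ge1\quad\text{for all }i.$$
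Any schedule meeting the deadlines yields such a choice: sort its completion times and average between them. The set of choices is thus nonempty and compact. Take one that minimizes $\sum_it_i$. Each $t_i$ is then the completion time of $s_i$ under the associated schedule, since otherwise sorting and averaging again would lower the sum.

If $t_i>t_{i-1}$, the $i$-th information constraint is tight and its last term is positive, so $t_i-t_{i-1}=\Delta_i$. If $t_i=t_{i-1}$, choose $p_i$ with $I_{s_i}(p_i)>0$, which gives $\Delta_i=0$. Their maximum is therefore at least $\mathsf F$.

For the algorithm, Pinsker's inequality shows that every positive capacity is at least $2^{-\mathrm{poly}}$ in the input length. Mutual information is concave and can be evaluated to polynomially many bits in polynomial time. The ellipsoid method, applied to the hypograph through a weak membership oracle [25, Section 4.3], therefore computes each $C_s$ to any fixed relative accuracy. By rescaling time, relative errors in the numbers $1/C_s$ cause at most the same relative error in (1).

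The same method solves the concave program (1) to inverse-polynomial additive accuracy. This suffices because $\mathsf F\ge1/n$, as one sees by averaging the $n$ capacity-achieving distributions. ∎

### B. Proof of Proposition 2

Fix a small rational $\delta>0$ and let $D=\lceil|\mathcal X|/\delta\rceil$. Let $\mathcal N$ be the set of distributions whose entries are positive multiples of $1/D$. Its size is constant. Every $p$ can be rounded to some $p'\in\mathcal N$ with $p'\ge(1-\delta)p$ entrywise. By concavity, $I_s(p')\ge(1-\delta)I_s(p)$. Likewise, every $p'\in\mathcal N$ has $I_s(p')\ge C_s/D$.

Compute rationals $\tilde I_s(p')\in[(1-\delta)I_s(p'),I_s(p')]$ and $\tilde C_s\in[C_s,(1+\delta)C_s]$. A *grid schedule* takes a value in $\mathcal N$ on each cell $[(1+\delta)^j,(1+\delta)^{j+1})$, $j\in\mathbb Z$. For such a schedule, accumulate information at the rates $\tilde I_s$, ignoring the cells contained in $[0,\delta/\tilde C_s]$. Let $\hat T_s$ be the first cell endpoint at which the total reaches 1.

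Then $\hat T_s$ is at least the true completion time, and
$$C_s\hat T_s\le c:=(1+\delta)\big(\delta+D/(1-\delta)\big).$$
So $\hat T_s$ depends on a constant number of consecutive cells. Let $\mathrm{OPT}$ be the minimum of $\max_s\tilde C_s\,\mathbb E\hat T_s$ over random grid schedules. Only finitely many cells matter, and Lemma 1 gives $1/\mathbf{CR}\le\mathrm{OPT}$.

Given any schedule $\pi$, slow it by $\lambda=(1+\delta)/(1-\delta)^2$, average it on each cell, and round. At the first endpoint after $\lambda T_s^\pi$, the counted information is at least $(1-\delta)^2\lambda-\delta=1$. Therefore
$$C_s\hat T_s\le(1+\delta)\lambda\min\{C_sT_s^\pi,c\}.$$
By (4), $\mathrm{OPT}\le(1+\delta)^2\lambda/\mathbf{CR}$.

It remains to compute $\mathrm{OPT}$. The relevant cells lie in a range of polynomial length, because $\log(\max_s C_s/\min_s C_s)$ is polynomially bounded. The objective depends only on the laws of windows of a fixed number of consecutive cells. Any window laws that agree on the overlaps of consecutive windows are the marginals of a Markov chain of finite order. Hence $\mathrm{OPT}$ is the value of a linear program of polynomial size. ∎

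## References

[1] M. Langberg and O. Sabag, "Competitive channel-capacity," arXiv:2306.07814, 2023. Statement numbers refer to this version.

[2] M. Langberg and O. Sabag, "Competitive analysis of arbitrary varying channels," arXiv:2407.02949, 2024.

[3] D. Blackwell, L. Breiman, and A. J. Thomasian, "The capacity of a class of channels," *Ann. Math. Statist.*, vol. 30, 1959.

[4] N. Shulman and M. Feder, "Static broadcasting," *Proc. IEEE ISIT*, 2000.

[5] R. Ahlswede and J. Wolfowitz, "The structure of capacity functions for compound channels," in *Probability and Information Theory*, Lecture Notes in Math. 89, Springer, 1969.

[6] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Feedback in the non-asymptotic regime," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[7] S. Verdú and T. S. Han, "A general formula for channel capacity," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[8] H. Yagi, T. S. Han, and R. Nomura, "First- and second-order coding theorems for mixed memoryless channels with general mixture," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

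[9] M. Langberg and A. Sprintson, "On the hardness of approximating the network coding capacity," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[10] F. Leditzky, M. A. Alhejji, J. Levin, and G. Smith, "Playing games with multiple access channels," *Nature Commun.*, vol. 11, 2020.

[11] D. Elkouss and D. Pérez-García, "Memory effects can make the transmission capability of a communication channel uncomputable," *Nature Commun.*, vol. 9, 2018.

[12] S. Barman and O. Fawzi, "Algorithmic aspects of optimal channel coding," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[13] U. Feige, L. Lovász, and P. Tetali, "Approximating min sum set cover," *Algorithmica*, vol. 40, 2004.

[14] S. Im, M. Sviridenko, and R. van der Zwaan, "Preemptive and non-preemptive generalized min sum set cover," *Math. Program.*, vol. 145, 2014.

[15] N. Bansal, J. Batra, M. Farhadi, and P. Tetali, "Improved approximations for min sum vertex cover and generalized min sum set cover," arXiv:2007.09172, 2020.

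[16] N. Bansal and S. Khot, "Optimal long code test with one free bit," *Proc. FOCS*, 2009.

[17] S. Sachdeva and R. Saket, "Optimal inapproximability for scheduling problems via structural hardness for hypergraph vertex cover," *Proc. CCC*, 2013.

[18] A. S. Schulz and M. Skutella, "Random-based scheduling: New approximations and LP lower bounds," *Proc. RANDOM*, 1997.

[19] C. Lund and M. Yannakakis, "On the hardness of approximating minimization problems," *J. ACM*, vol. 41, 1994.

[20] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, 1998.

[21] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, vol. 45, 1998.

[22] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, vol. 27, 1998.

[23] U. Feige and J. Kilian, "Two-prover protocols—low error at affordable rates," *SIAM J. Comput.*, vol. 30, 2000.

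[24] D. Moshkovitz, "Parallel repetition from fortification," *Proc. FOCS*, 2014.

[25] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.
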